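# When Must Committees Be Dictatorial?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Akkar (2025) shows that, for a committee that faces a lobbyist and can acquire costly information, the dictatorship of the most-demanding member is a dominant voting mechanism. I ask whether anything else is. I keep his model and his lobbyist-preferred equilibrium selection, and consider finite vote sets. When information is sufficiently cheap and its cost is regular (as entropy and variance costs are), the dictatorship of *every* member strictly dominates *every* deterministic non-dictatorial mechanism. I also find how fast each such mechanism stops enacting bad policies as the scale $\varepsilon$ of entropy or variance costs vanishes. Its error either stays bounded away from zero or equals $\varepsilon^{n/(n-1)+o(1)}$, where $n$ is the size of the largest unanimity rule embedded in it. When lotteries are allowed, a member's dictatorship is still the only mechanism that is dominant for all committees, with continuous convex costs, in which she is the most demanding.

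## 1 Introduction

> *That which is everybody's business is nobody's business.*
> Izaak Walton, *The Compleat Angler*

A committee must decide on a policy that may be good or bad. A lobbyist who wants it enacted supplies public evidence, and members can then investigate at their own expense. Akkar (2025) proves that such a committee can do no better than to hand the decision to its *most-demanding member*, the one who on her own would require the strongest evidence before enacting.

His theorem says that a dictatorship suffices. It does not say that one is needed, and its logic suggests otherwise. The dictatorship works by forcing the lobbyist to satisfy the most-demanding member. A veto would seem to do the same while leaving her colleagues their votes. Indeed, when members cannot investigate, unanimity rule does exactly that.

So, can a second member be given any say without loss?

When information is cheap, she cannot, at least without lotteries. Suppose that costs satisfy a regularity condition and are scaled by a small $\varepsilon$. As in Akkar (2025), select the lobbyist's preferred equilibrium. Theorem 1 shows that every finite deterministic mechanism other than a dictatorship is then strictly dominated by every dictatorship, even that of the *least*-demanding member. A single threshold for $\varepsilon$ works for all mechanisms, however many votes they offer.

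Take two identical members who weigh both errors equally, hold the prior $1/2$, and pay $25/64$ times the variance of their posterior for information. Either one, as dictator, never errs. Under unanimity, it is an equilibrium for each to approve all good policies and a quarter of the bad ones. Even a silent lobbyist then gets one bad policy in sixteen enacted.

Three observations turn this example into a theorem.

**1) A dictator errs with probability $o(\varepsilon^2)$.** Any bad policy she overlooks is enacted. She therefore demands evidence until the marginal cost of certainty equals her whole stake.

**2) A mechanism that contains a unanimity rule among $n\ge2$ members errs with probability at least of order $\varepsilon^{n/(n-1)}\ge\varepsilon^2$.** Each of these members can investigate less because the others probably catch what she misses. The difficulty is that the mechanism may offer many other votes with which to upset this arrangement. I show that none is worth casting when the embedded unanimity rule is as large as possible.

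**3) A non-dictatorial mechanism that contains no such rule errs with probability at least $1/4$.** Its members can fail to coordinate on blocking a policy that they all know to be bad.

Theorem 2 shows that the exponent in the second observation is exact for entropy and variance costs, unless the mechanism can enact a policy known to be bad. Proposition 3 treats mechanisms that use lotteries.

### Contribution and Literature

The closest paper is Akkar (2025). He compares the best dictatorship with other mechanisms, and his comparison is weak. For cheap information and finite deterministic mechanisms, I prove the converse of his theorem, make the comparison strict, extend it to all dictators, and measure the gap. His analysis of dictatorships, which I use, is related to Matysková and Montes (2023).

Alonso and Câmara (2016) and Bardhi and Guo (2018) study members who cannot acquire information. With aligned preferences and public persuasion, they find that unanimity is the best majority rule. Theorem 2 reverses the lesson that more vetoes give more protection. With cheap entropy or variance costs, each additional member whose consent is required lets more bad policies through.

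Free riding on information is a familiar force; see Mukhopadhaya (2003), Persico (2004), Gerardi and Yariv (2008), and Koriyama and Szentes (2009). In particular, Mukhopadhaya shows that a larger jury can be less accurate in its symmetric equilibrium. Auer (2026, Section 3.2), building on Caillaud and Tirole (2007), shows that a second investigator can raise a sponsor's chance of unanimous approval. In these papers, members choose whether to buy a given signal. The exponent $n/(n-1)$ is the one in Diekmann's (1985) volunteer's dilemma.

What is new, to my knowledge, is that no finite deterministic design short of dictatorship escapes this force, and that one combinatorial number determines its strength. The results require no anonymity or monotonicity of the mechanism, and no symmetry among members.

### Outline

Section 2 presents the model. Section 3 proves the three observations. Section 4 states and proves Theorems 1 and 2. Section 5 discusses lotteries, equilibrium selection, and the assumptions on costs.

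## 2 The Model

There are $N\ge2$ members $m_1,\dots,m_N$ and a lobbyist. The policy is good with prior probability $p\in(0,1)$. Enacting it pays $m_i$ an amount $u_i>0$ if it is good and $-1$ if it is bad. Blocking it pays zero. The lobbyist maximises the probability of enactment.

The lobbyist first chooses any distribution of a public *interim belief* $r$ with mean $p$. Each member then privately chooses a distribution of her *posterior* $q$ with mean $r$, at cost
$$\varepsilon\,\big(\mathbb E\,c_i(q)-c_i(r)\big).$$
Here $\varepsilon>0$, and $c_i$ is continuous and convex on $[0,1]$. Members' signals are independent given the state.

Finally, members vote simultaneously. A *mechanism* consists of **finite** vote sets $V_i$ and an enactment probability $D:V=\prod_iV_i\to[0,1]$ that attains both $0$ and $1$. It is *deterministic* if it takes no other value. It is an *$m_i$-dictatorship* if it depends only on $m_i$'s vote.

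**Definition 1.** Costs are *regular* if each $c_i$ is strictly convex, is differentiable on $(0,1)$, and satisfies $\sqrt{q(1-q)}\,c_i'(q)\to0$ as $q\to0$ and as $q\to1$.

Variance costs, $c_i(q)=\lambda_iq^2$, are regular. So are entropy costs, $c_i(q)=\lambda_i[q\log q+(1-q)\log(1-q)]$. In both cases $\lambda_i>0$.

An *equilibrium* of the whole game means a lobbyist-preferred perfect Bayesian equilibrium. An equilibrium *at $r$* means any Nash equilibrium among the members after the interim belief $r$. Let $\zeta(r)$ be the highest enactment probability among equilibria at $r$. The lobbyist's equilibrium payoff $W$ is the maximum of $\mathbb E\,\zeta(r)$ over distributions with mean $p$.

These objects exist. Pooling posteriors that lead to the same vote never raises costs, so each member in effect chooses one vote distribution per state. Her payoff is concave in this choice, and jointly continuous in $r$ and all members' choices. Equilibria at $r$ therefore exist and have a closed graph. Hence $\zeta$ is upper semicontinuous and is attained by a measurable selection. At unreached posteriors, members cast any optimal vote.

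### Comparing Voting Mechanisms

Akkar (2025) uses three criteria: the probability of enacting a bad policy, the probability of blocking a good one, and each member's expected information cost. I call the first the *error*, and write $\alpha=\mathbb P(\text{enact}\mid\text{bad})$.

A mechanism is *dominant* if one of its equilibria is weakly lower on all three criteria than every equilibrium of every other mechanism. A mechanism $D$ *strictly dominates* $D'$ if one of its equilibria is weakly lower on all three, and has a strictly lower error, than every equilibrium of $D'$.

One inequality supplies my lower bounds. Any profile that enacts for sure is an equilibrium at $r=1$, so $\zeta(1)=1$. The lobbyist can split the prior between $1$ and any $r\le p$. Since $W\le p+(1-p)\alpha$, every equilibrium satisfies
$$\alpha\ \ge\ \frac{W-p}{1-p}\ \ge\ \frac{\zeta(r)-r}{1-r}\qquad\text{for all }r\le p.\tag{2.1}$$

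## 3 Dictatorships and Bottlenecks

Fix $r$ and the strategies of everyone but $m_i$. Let $a(v)$ and $b(v)$ be the probabilities that a bad and a good policy, respectively, are enacted if she votes $v$. At posterior $q$, this vote is worth
$$U_v(q)=q\,u_i\,b(v)-(1-q)\,a(v).$$

For regular costs, define
$$L_i(q)=c_i(0)-c_i(q)+q\,c_i'(q),\qquad G_i(q)=c_i(1)-c_i(q)-(1-q)\,c_i'(q).$$
These are the gaps, at $0$ and at $1$, between $c_i$ and its tangent at $q$. Both are continuous and positive on $(0,1)$, with $L_i$ increasing and $G_i$ decreasing. Extend them to $0$ by limits, so that $L_i(0)=0$ and $G_i(0)\in(0,\infty]$. Regularity gives
$$L_i(1-t)=o(t^{-1/2}),\qquad G_i(t)=o(t^{-1/2})\qquad\text{as }t\to0.\tag{3.1}$$
The tangent to $U_v-\varepsilon c_i$ at $q$ takes the values
$$-a(v)+\varepsilon L_i(q)-\varepsilon c_i(0)\ \text{ at }0,\qquad u_ib(v)+\varepsilon G_i(q)-\varepsilon c_i(1)\ \text{ at }1.\tag{3.2}$$

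Part (a) of the next lemma is the standard concavification test (Kamenica and Gentzkow, 2011; Caplin, Dean and Leahy, 2022).

**Lemma 1.**

(a) For $r\in(0,1)$, a strategy of $m_i$ is a best response if and only if some affine $\Lambda$ satisfies $U_v(q)-\varepsilon c_i(q)\le\Lambda(q)$ for all $(q,v)$, with equality almost surely under that strategy.

(b) Suppose costs are regular and $r<1$. Conditional on a bad policy, a best response almost surely satisfies
$$a(v)\le\min_{v'}a(v')+\varepsilon L_i(q).$$

*Proof.* (a) Given $\Lambda$, every strategy earns at most $\Lambda(r)+\varepsilon c_i(r)$, and this one attains the bound. Conversely, let $\Lambda$ support the concave envelope of $\max_vU_v-\varepsilon c_i$ at $r$. A best response attains that envelope, which forces equality almost surely.

(b) A bad policy almost surely yields $q<1$. At $q=0$, an optimal vote minimises $a$. At an interior $q$ where equality holds in (a), $\Lambda$ is the tangent to $U_v-\varepsilon c_i$. Compare (3.2) with $\Lambda(0)\ge-a(v')-\varepsilon c_i(0)$. ∎

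### Dictatorships

I use two results of Akkar (2025). Let $\bar q_i\ge(1+u_i)^{-1}$ be the lowest belief at which $m_i$, as dictator, optimally enacts without investigating. A member with the highest $\bar q_i$ is *most demanding*.

- By his Lemma 1, the $m_i$-dictatorship has an equilibrium in which nobody pays for information, a good policy is always enacted, and the error is
$$\alpha_i=\min\Big\{1,\ \frac{p}{1-p}\cdot\frac{1-\bar q_i}{\bar q_i}\Big\}.$$
- By his Theorem 1, the dictatorship of a most-demanding member is dominant.

**Lemma 2.** If costs are regular, then $\alpha_i=o(\varepsilon^2)$ as $\varepsilon\to0$, for every $i$.

*Proof.* If $\bar q_i<1$, Lemma 1(b) at $r=\bar q_i$ gives $1\le\varepsilon L_i(\bar q_i)$. Thus $\bar q_i\to1$. By (3.1),
$$\sqrt{1-\bar q_i}\ \le\ \varepsilon L_i(\bar q_i)\sqrt{1-\bar q_i}\ =\ o(\varepsilon).\qquad∎$$

### Bottlenecks

**Definition 2.** Let $D$ be deterministic. A nonempty set $S$ of members is a *bottleneck* if one can fix a vote for each member outside $S$, and label two votes of each member of $S$ "yes" and "no", with the following property. Among the resulting $2^{|S|}$ profiles, the policy is enacted exactly when all of $S$ vote yes. The *width* of $D$ is the size of its largest bottleneck.

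Every deterministic mechanism has width at least one, since it is not constant. A dictatorship has width one. The rule that requires $k$ yes votes has width $k$.

**Lemma 3.** Suppose costs are regular. There are $\underline K,\varepsilon_0>0$, independent of the mechanism, such that for $\varepsilon<\varepsilon_0$ every equilibrium of every deterministic mechanism of width $n\ge2$ has
$$\alpha\ge\underline K\,\varepsilon^{n/(n-1)}.$$

In the proof, the lobbyist makes the committee pessimistic. Each member of a largest bottleneck then expects the others to reject the policy, and screens it loosely herself. Outsiders do not intervene, because any outsider who could block these profiles outright would enlarge the bottleneck.

*Proof.* Fix a bottleneck $S$ of size $n$, with its labelled and fixed votes. Call its members *insiders*. Every constant and limit below depends on the mechanism only through $S$. There are finitely many such sets, which gives the asserted uniformity.

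*Step 1: the strategies.* At an interim belief $r$ to be chosen, outsiders acquire no information and cast their fixed votes. Insider $j$ acquires two posteriors $l_j<r<h_j$. She votes no at $l_j$ and yes at $h_j$. Her chances of approving a bad policy and of rejecting a good one are
$$x_j=\frac{(r-l_j)(1-h_j)}{(h_j-l_j)(1-r)},\qquad y_j=\frac{l_j(h_j-r)}{(h_j-l_j)\,r}\le\frac{l_j}{r}.\tag{3.3}$$
Put
$$X=\prod_{k\in S}x_k,\qquad a_j=\prod_{k\in S\setminus j}x_k,\qquad b_j=\prod_{k\in S\setminus j}(1-y_k),\qquad\eta=\sum_{k\in S}y_k.$$
I will choose the beliefs so that, for every insider $j$,
$$a_j=\varepsilon\,[L_j(h_j)-L_j(l_j)],\tag{3.4}$$
$$u_jb_j\ge\varepsilon\,[G_j(l_j)-G_j(h_j)],\quad\text{with equality if }l_j>0.\tag{3.5}$$

Let $\varphi(h)=(1-h)/h$, and fix $0<\kappa<\min_jL_j(1/2)$. By (3.1), there is $\bar h\in(1/2,1)$ with $\varphi(\bar h)L_j(\bar h)<\kappa$ for all $j$. Fix $0<\rho_-<\rho_+$ with
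$$\rho_-^{\,n-1}<\kappa<\rho_+^{\,n-1}\varphi(\bar h)^n.$$
By (3.1) again, $\varepsilon G_j(\delta\varepsilon^2)\to0$ for every fixed $\delta>0$. Letting $\delta$ fall slowly enough gives a positive $\bar l=o(\varepsilon^2)$ with $\varepsilon G_j(\bar l)\to0$ for all $j$.

Write $r=\rho\,\varepsilon^{1/(n-1)}$ and consider the box
$$\rho\in[\rho_-,\rho_+],\qquad h_j\in[1/2,\bar h],\qquad l_j\in[0,\bar l]\qquad(j\in S).$$
For $\varepsilon\le1$ we have $r\ge\rho_-\varepsilon$. So, uniformly on the box, $r\to0$, $x_j/r\to\varphi(h_j)$, and $\eta=o(\varepsilon)$. Define a continuous vector field on the box by
$$F_\rho=\kappa-\frac{X}{\varepsilon r},\qquad F_{h_j}=\frac{x_j}{r}\,[L_j(h_j)-L_j(l_j)]-\kappa,$$
$$F_{l_j}=\min\big\{1,\ \varepsilon[G_j(l_j)-G_j(h_j)]-u_jb_j\big\}.$$

The first two converge uniformly to $\kappa-\rho^{n-1}\prod_j\varphi(h_j)$ and $\varphi(h_j)L_j(h_j)-\kappa$. For small $\varepsilon$, each is therefore positive when its own coordinate is at its lower bound, and negative when it is at its upper bound. Also, $F_{l_j}<0$ when $l_j=\bar l$.

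Apply Brouwer's theorem to the map that adds $F$ to a point and projects the result onto the box. At a fixed point, the signs just found force $F_\rho=F_{h_j}=0$. They also force $F_{l_j}\le0$, with equality unless $l_j=0$. This gives (3.4) and (3.5). For small $\varepsilon$ it also gives
$$X=\kappa\varepsilon r,\qquad a_j\ge\kappa\varepsilon.\tag{3.6}$$

*Step 2: the prescribed votes.* For any member $m_i$, let $U^*$ be the payoff of her yes vote if she is an insider, and of her fixed vote otherwise. Let $\Lambda$ be the tangent to $U^*-\varepsilon c_i$, taken at $h_i$ for an insider and at $r$ for an outsider. By concavity, $\Lambda\ge U^*-\varepsilon c_i$.

An insider's no vote pays zero. If $l_i>0$, then (3.2), (3.4) and (3.5) show that $\Lambda$ is also the tangent to $-\varepsilon c_i$ at $l_i$. If $l_i=0$, they show that this tangent is finite, agrees with $\Lambda$ at $0$, and lies weakly below $\Lambda$. In both cases $\Lambda\ge-\varepsilon c_i$, with equality at $l_i$.

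Thus the equalities in Lemma 1(a) hold. It remains to check the inequality for all other votes.

*Step 3: all other votes.* Take any $v\in V_i$. Let $E$ be the set of yes/no profiles of $S\setminus\{i\}$ at which $v$ leads to enactment. Call such a profile *dissenting* if it contains a no.

When the policy is good, the dissenting profiles have total probability at most $\eta$. When it is bad, a profile in which $k$ votes no has probability at least $a_k/2\ge\kappa\varepsilon/2$, because every $x_j\le1/2$. So, enacting on any nonempty set of dissenting profiles contributes at most
$$R(q)=q\,u_i\eta-(1-q)\,\kappa\varepsilon/2$$
to $U_v(q)$. Put $q^\dagger=(1+\bar h)/2$. Since $\eta=o(\varepsilon)$, for small $\varepsilon$ we have $R\le0$ on $[0,q^\dagger]$. Also, $R\le u_i\eta$ everywhere. There are four cases.

- *$E$ contains only the all-yes profile.* Then $U_v=U^*$.

- *$E$ is empty.* For an insider, $U_v=0$, and Step 2 applies. For an outsider this case is impossible. Labelling her fixed vote yes and $v$ no would make $S\cup\{i\}$ a bottleneck.

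- *$E$ contains the all-yes profile and a dissenting one.* Then $U_v\le U^*+R$, which suffices on $[0,q^\dagger]$. On $[q^\dagger,1]$, the slack $\Lambda-(U^*-\varepsilon c_i)$ is $\varepsilon$ times the gap between $c_i$ and a tangent taken at or below $\bar h$. The slack is therefore at least
$$\varepsilon\,\big[c_i(q^\dagger)-c_i(\bar h)-c_i'(\bar h)(q^\dagger-\bar h)\big].$$
The bracket is a positive constant, so the slack exceeds $u_i\eta$ for small $\varepsilon$.

- *$E$ is nonempty and contains only dissenting profiles.* Then $U_v\le R$. For an insider, $R\le0$ on $[0,q^\dagger]$. On $[q^\dagger,1]$, we have $R\le u_i/4\le U^*$ for small $\varepsilon$, since $a_i\to0$ and $b_i\to1$. For an outsider, $\eta\le1/2$ and $X\le\kappa\varepsilon/2$ give, for all $q$,
$$R(q)\le q\,u_i(1-\eta)-(1-q)X\le U^*(q).$$

In every case $U_v-\varepsilon c_i\le\Lambda$. The strategies form an equilibrium at $r$.

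*Step 4: the error.* We have $\zeta(r)\ge r(1-\eta)+(1-r)X$. By (3.3), $r\eta\le n\bar l$. For small $\varepsilon$, $r\le\min\{p,1/2\}$, so (2.1) and (3.6) yield
$$\alpha\ \ge\ X-\frac{r\eta}{1-r}\ \ge\ \kappa\rho_-\,\varepsilon^{n/(n-1)}-2n\bar l.$$
Since $\bar l=o(\varepsilon^2)$ and $n/(n-1)\le2$, the lemma follows. ∎

The example in the introduction solves (3.4) and (3.5) with $r=1/2$, $l_j=0$ and $h_j=4/5$. There $\varepsilon L_i(q)=\varepsilon q^2<1$, so $\bar q_i=1$ and dictators never err.

### Mechanisms of Width One

Width one does not imply dictatorship. The rule that enacts whenever anyone votes yes has width one. So does the rule that enacts when the number of yes votes is odd. Such mechanisms fail for a different reason.

For a profile $\sigma$ of independent mixed votes, write $f(\sigma)$ for the enactment probability. At $r=0$, every member simply minimises $f$. In particular, $\zeta(0)$ depends only on the mechanism.

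**Lemma 4.** A deterministic mechanism of width one that is not a dictatorship has $\zeta(0)\ge1/4$.

The proof is a mountain-pass argument in the spirit of Ambrosetti and Rabinowitz (1973). It uses Nash's (1951) improvement map as the deformation.

*Proof.* Let $Z$ be the set of blocking profiles. For $z\in Z$, let $B_i(z)=\{v_i:(v_i,z_{-i})\in Z\}$.

There is no bottleneck of size two. So, whenever two members each vary between two votes and three of the four resulting profiles block, the fourth blocks too. It follows that if $z,z'\in Z$ differ in one coordinate, then $B_i(z)=B_i(z')$ for every $i$.

Fix $z\in Z$, and put $B_i=B_i(z)$ and $B=\prod_iB_i$. Changing one coordinate at a time shows that every profile in $B$ blocks and has the same sets $B_i$. Hence every profile with exactly one vote $v_i\notin B_i$ enacts.

Suppose first that $Z=B$. Since $D$ is not a dictatorship, $B_i\ne V_i$ for at least two members. If both vote outside their sets $B_i$, the policy is enacted and no single member can prevent it. So $\zeta(0)=1$.

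Otherwise, pick $z'\in Z\setminus B$. For a mixed profile $\sigma$, let $t_i=\sigma_i(V_i\setminus B_i)$ and $\psi(\sigma)=\sum_it_i$. Then $\psi(z)=0$ and $\psi(z')\ge1$. Moreover,
$$\psi(\sigma)=\tfrac12\quad\Longrightarrow\quad f(\sigma)\ \ge\ \sum_it_i\prod_{k\ne i}(1-t_k)\ \ge\ \psi(\sigma)\,(1-\psi(\sigma))=\tfrac14.\tag{3.7}$$

Let $\Phi_i$ replace $\sigma_i$ by
$$\sigma_i'(v)=\frac{\sigma_i(v)+g_v}{1+\sum_{v'}g_{v'}},\qquad\text{where }g_v=\max\{0,\ f(\sigma)-f(v,\sigma_{-i})\}.$$
This lowers $f$ by $\sum_vg_v^2/(1+\sum_vg_v)$. Thus $\Phi=\Phi_N\circ\dots\circ\Phi_1$ is continuous, fixes every equilibrium at $0$, and strictly lowers $f$ at every other profile. In particular, it fixes $z$ and $z'$.

Suppose that no equilibrium at $0$ has $f\ge1/4$. On the compact set $\{f\ge1/4\}$, the decrease $f-f\circ\Phi$ is then bounded away from zero. So some iterate of $\Phi$ maps all mixed profiles into $\{f<1/4\}$. Its image is connected and contains $z$ and $z'$. The image therefore contains a profile with $\psi=1/2$, contradicting (3.7). ∎

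## 4 The Necessity of Dictatorship

The three observations combine into the main result.

**Theorem 1.** Suppose costs are regular. There is $\varepsilon^*>0$, depending only on $p$ and $(u_i,c_i)_{i\le N}$, such that for all $\varepsilon<\varepsilon^*$:

1. The dictatorship of any member strictly dominates every finite deterministic mechanism that is not a dictatorship.
2. A finite deterministic mechanism is dominant if and only if it is the dictatorship of a most-demanding member.

*Proof.* By Lemma 3, Lemma 4 and (2.1), for small $\varepsilon$ every equilibrium of every deterministic non-dictatorial mechanism has
$$\alpha\ge\min\{\underline K\varepsilon^2,\ 1/4\}.$$
By Lemma 2, this exceeds every $\alpha_i$ once $\varepsilon$ is small. The equilibrium that attains $\alpha_i$ blocks no good policy and costs the members nothing. This proves part 1.

For part 2, take $\varepsilon$ small enough that every $\bar q_i>p$. The $m_i$-dictatorship has $W=p+(1-p)\alpha_i$, so by (2.1) all its equilibria have error at least $\alpha_i$. This exceeds $\min_k\alpha_k$ unless $m_i$ is most demanding. With part 1, this proves necessity. Sufficiency is Akkar's Theorem 1. ∎

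A designer who is unsure who is most demanding thus still does better by appointing an arbitrary dictator than by adopting any deterministic rule that shares power, provided information is cheap enough.

How much does each way of sharing power lose? Call a mechanism *sound* if $\zeta(0)=0$, so that it never enacts a policy commonly known to be bad. Like width, soundness is a property of the mechanism alone.

**Theorem 2.** Suppose costs are regular. Let $D$ be a finite, deterministic, non-dictatorial mechanism of width $n$.

1. If $D$ is not sound, every equilibrium has $\alpha\ge\zeta(0)>0$, whatever $\varepsilon$ is.
2. If $D$ is sound, then $n\ge2$. There are $\underline K,\overline K>0$ such that, for small $\varepsilon$, every equilibrium has
$$\underline K\,\varepsilon^{n/(n-1)}\ \le\ \alpha\ \le\ \overline K\,(\varepsilon M_\varepsilon)^{n/(n-1)},\qquad\text{where }M_\varepsilon=\max_iL_i(1-\varepsilon^2).$$

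If every $c_i'$ is bounded, as with variance costs, then $M_\varepsilon$ is bounded. The error of a sound mechanism is then of exact order $\varepsilon^{n/(n-1)}$. With entropy costs, $M_\varepsilon=O(\log(1/\varepsilon))$, and the error is $\varepsilon^{n/(n-1)+o(1)}$.

The upper bound rests on two facts. When information is cheap, members who face a bad policy vote almost as if they knew it to be bad. And the likeliest way for that policy to pass always runs through a bottleneck.

*Proof.* Part 1 is (2.1) at $r=0$. In part 2, Lemma 4 gives $n\ge2$, and Lemma 3 gives the lower bound. For the upper bound I use the following inequality of Łojasiewicz type. Say that a vote $v$ of $m_i$ is *$\delta$-optimal* at $\sigma$ if $f(v,\sigma_{-i})\le\min_{v'}f(v',\sigma_{-i})+\delta$.

**Claim 1.** There is $K$, depending only on $D$, with the following property. If each member puts probability at most $\tau$ on votes that are not $\delta$-optimal at $\sigma$, then
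$$f(\sigma)\le K\,\big(\delta^{n/(n-1)}+\tau\big).$$

*Proof of Claim 1.* Write $f=f(\sigma)$. No member can lower $f$ by more than $\delta+\tau$. By soundness and compactness, there is $\delta_0>0$ such that $\delta+\tau\le\delta_0$ implies
$$f<(2|V|)^{-n}.\tag{4.1}$$
The claim holds for large $K$ if $\delta+\tau>\delta_0$, or if $f\le|V|\tau$. So assume (4.1) and $f>|V|\tau$.

Let $z_i$ be a likeliest vote of $m_i$. The profile $z$ has probability at least $1/|V|>f$, so it blocks. Among the likeliest enacting profiles, let $w$ differ from $z$ in the fewest coordinates. Its probability $P$ satisfies $P\ge f/|V|>\tau$.

Let $S=\{i:w_i\ne z_i\}$ and $s=|S|\ge1$. Replacing one or more of these $w_i$ by $z_i$ gives a profile that is at least as likely as $w$ and closer to $z$. Every such profile must block. So $S$ is a bottleneck, and $s\le n$.

Each $w_i$ has probability at least $P>\tau$, so it is $\delta$-optimal. Hence
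$$\frac{P}{\sigma_i(w_i)}\ \le\ f(w_i,\sigma_{-i})\ \le\ f+\delta.$$
Multiply these inequalities over $i\in S$, and note that
$$\prod_{i\in S}\sigma_i(w_i)=\frac{P}{\prod_{i\notin S}\sigma_i(z_i)}\le|V|\,P.$$
We obtain $P^{s-1}\le|V|(f+\delta)^s$. Since $P\ge f/|V|$, $f\le1$ and $s\le n$,
$$f^{(n-1)/n}\ \le\ f^{(s-1)/s}\ \le\ |V|\,(f+\delta).$$
By (4.1), $|V|f\le\frac12f^{(n-1)/n}$. Therefore $f\le(2|V|\delta)^{n/(n-1)}$. ∎

Now take any equilibrium and any interim belief $r<1$. Let $\sigma$ be the members' vote distributions given $r$ and a bad policy. These are independent, and $a(v)=f(v,\sigma_{-i})$.

By Lemma 1(b), votes that are not $\varepsilon M_\varepsilon$-optimal are cast only at posteriors above $1-\varepsilon^2$. So Claim 1 applies with $\delta=\varepsilon M_\varepsilon$ and
$$\tau(r)=\sum_i\mathbb P\big(q_i>1-\varepsilon^2\mid r,\text{ bad}\big).$$
Since $q_i$ is a posterior, $\mathbb P(q_i>1-\varepsilon^2\text{ and bad})\le\varepsilon^2$. Averaging over $r$, conditional on a bad policy, gives
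$$\alpha\le K\Big((\varepsilon M_\varepsilon)^{n/(n-1)}+\frac{N\varepsilon^2}{1-p}\Big).$$
The second term is at most a constant multiple of the first, because $M_\varepsilon$ is bounded away from zero and $n/(n-1)\le2$. ∎

Theorem 2 is easy to read for monotone yes/no rules. Such a rule is sound exactly when some member has a veto: she can secure $f=0$, whereas without a veto the all-yes profile is an equilibrium. Its width is the size of its largest minimal winning coalition. For instance, with variance costs and small $\varepsilon$:

| Rule | Order of the error |
|---|---|
| Any dictatorship | $0$ |
| Consent of two given members | $\varepsilon^2$ |
| Consent of three given members | $\varepsilon^{3/2}$ |
| Consent of a chair and any $k\ge1$ others | $\varepsilon^{(k+1)/k}$ |
| Unanimity | $\varepsilon^{N/(N-1)}$ |
| Any monotone rule without a veto | $1$ |

Unanimity has the slowest rate that a sound deterministic mechanism can have.

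## 5 Discussion

I close by examining the main assumptions.

### Lotteries

Theorem 1 does not extend to random mechanisms. Let a uniformly drawn member's yes/no vote decide, and suppose costs are regular with bounded derivatives. A yes vote raises the enactment probability by $1/N$. For small $\varepsilon$, Lemma 1(b) shows that nobody ever approves a bad policy. Full disclosure is then optimal for the lobbyist, and the mechanism is dominant.

This escape depends on the members' costs. Akkar's theorem needs only the identity of the most-demanding member, and no other finite mechanism shares that property.

**Proposition 3.** Fix $p$ and $N$. A finite mechanism, possibly random, is dominant for every committee with continuous convex costs whose unique most-demanding member is $m_1$ if and only if it is an $m_1$-dictatorship.

*Proof.* Sufficiency is Akkar's Theorem 1. For necessity, suppose that at some profile a member $m_j\ne m_1$ can raise the enactment probability by $\Delta>0$. Fix $0<\theta<\min\{p,\Delta/8\}$. Let $\varepsilon=1$, let $u_i=(1-\theta)/\theta$ for everyone, and let
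$$c_1(q)=\Big(1-\frac\Delta4\Big)\frac{(q-\theta)^+}{\theta},\qquad c_j(q)=\frac{2(q-2\theta)^+}{\theta},\qquad c_i(q)=\frac{2|q-\theta|}{\theta}\quad(i\ne1,j).$$
Enactment at belief $q$ is worth $(q-\theta)/\theta$. Concavifying $(q-\theta)^+/\theta-c_i(q)$ gives $\bar q_1=1$, $\bar q_j=2\theta$, and $\bar q_i=\theta$ for the others. So $m_1$ is the unique most-demanding member, and $\alpha_1=0$. By (2.1), it suffices to show that $\zeta(\theta)>\theta$.

At $r=\theta$, the members' common gross payoff minus the sum of their costs is an exact potential (Monderer and Shapley, 1996). A profile that maximises it is therefore an equilibrium. Fix one.

The maximum is at least $\Delta/2$. Indeed, $m_j$ can split her belief equally between $0$ and $2\theta$ at no cost, and switch between her two votes accordingly, while the others cast the given votes. Hence $m_1$'s net payoff in the chosen equilibrium is at least $\Delta/2$.

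Every $U_v$ has slope in $[0,1/\theta]$. For $i\ne1,j$, the function $\max_vU_v-c_i$ is thus uniquely maximised at $\theta$, and $m_i$ acquires no information. For $m_j$, this function is nondecreasing up to $2\theta$ and strictly decreasing afterwards. Her line $\Lambda$ from Lemma 1(a) touches it at some $q\le\theta$, so $\Lambda$ has nonnegative slope and cannot touch it above $2\theta$.

Each of $m_j$'s votes therefore has a good-to-bad likelihood ratio of at most $2(1-\theta)/(1-2\theta)\le3$. So $b(v)\le3a(v)$ for every vote $v$ of $m_1$, and
$$U_v(q)-c_1(q)=b(v)\frac{q-\theta}{\theta}+(1-q)\big(b(v)-a(v)\big)-c_1(q)\ \le\ \frac{\Delta}{4}\cdot\frac q\theta+2(1-q)\,a(v).$$
Take expectations, using $c_1(\theta)=0$. This gives $\Delta/2\le\Delta/4+2\,\mathbb P(\text{bad and enacted}\mid r=\theta)$. Hence $\zeta(\theta)\ge\Delta/8>\theta$. ∎

### Equilibrium Selection

My lower bounds use the lobbyist-preferred selection. I do not claim that every perfect Bayesian equilibrium of a non-dictatorial mechanism performs badly. The proof of the upper bound in Theorem 2, in contrast, applies to all of them.

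One might object that Lemma 3 has several members duplicate each other's work, when they could leave the task to one. Bag, Levine and Spencer (2005) raise a similar objection to Mukhopadhaya (2003). With entropy costs, however, the lobbyist can also exploit a committee in which only one member investigates. That member can be anyone whose vote counts.

**Proposition 4.** Suppose all members have entropy costs, $D$ is finite and deterministic, and $m_j$'s vote changes the outcome at some profile. As $\varepsilon\to0$, the lobbyist can obtain $p+(1+o(1))(1-p)\alpha_j$ using only continuation equilibria in which nobody but $m_j$ acquires information.

*Proof.* Fix votes of the others at which $m_j$ decides the outcome. Let them cast those votes uninformed, and let $m_j$ behave as a dictator. By (3.2), her optimal posteriors satisfy
$$\frac{1-l}{1-h}=e^{1/(\varepsilon\lambda_j)},\qquad\frac hl=e^{u_j/(\varepsilon\lambda_j)}.$$
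So $l$ is exponentially small, and $1-h\sim\beta:=e^{-1/(\varepsilon\lambda_j)}$. Since $h=\bar q_j$, we have $(1-p)\alpha_j\sim p\beta$.

Fix $0<x<\min\{1/2,\ \min_i\lambda_i/\lambda_j\}$. Choose $r\in(l,h)$ so that she approves a bad policy with probability $x$. By (3.3), $1-r\sim\beta/x$, and she rejects a good policy with probability $y=O(l\,(1-r))$.

Consider another member $m_i$, and a vote that changes her payoff by $d_0$ when the policy is bad and by $d_1$ when it is good. Take $\Lambda$ to be the tangent at $r$ for her prescribed vote. The inequality in Lemma 1(a) reads
$$(1-q)d_0+qd_1\le\varepsilon\lambda_i\Big[q\log\frac qr+(1-q)\log\frac{1-q}{1-r}\Big].$$
Maximising the difference over $q$ shows that this holds for all $q$ exactly when
$$(1-r)\,e^{d_0/(\varepsilon\lambda_i)}+r\,e^{d_1/(\varepsilon\lambda_i)}\le1.$$

A vote that does not follow $m_j$ is of one of three kinds. For small $\varepsilon$, each passes this test.

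- *It always blocks.* Then $(d_0,d_1)=(x,\,-u_i(1-y))$. Both terms vanish, by the choice of $x$.
- *It always enacts.* Then $(d_0,d_1)=(x-1,\,u_iy)$. The sum is $r+o(1-r)$.
- *It reverses $m_j$'s decision.* Then $d_0=2x-1$ and $d_1=-u_i(1-2y)$ are both negative.

We thus have an equilibrium at $r$. At $0$, let members play any blocking profile. Splitting the prior between $0$ and $r$ pays the lobbyist
$$\frac pr\,\big[r(1-y)+(1-r)x\big]=p+(1+o(1))\,p\beta.\qquad∎$$

By (2.1), these equilibria alone make a committee asymptotically no better than the least demanding of its voting members. If $\lambda_j>\min_i\lambda_i$, they already rule out dominance for small $\varepsilon$.

### Members' Information Costs

Information must be cheap enough to matter. When members cannot acquire any, unanimity replicates the best dictatorship, as in Alonso and Câmara (2016).

The square root in Definition 1 is also the right boundary for part 1 of Theorem 1. It is not enough for $\sqrt{q(1-q)}\,c_i'(q)$ to be bounded. To see this, let $m_1$ and $m_2$ have variance costs, and let $c_3(q)=-\lambda\sqrt{q(1-q)}$. Then $L_3(q)=\frac\lambda2\sqrt{q/(1-q)}$.

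As dictator, $m_3$ has interior posteriors $l\le(1+u_3)^{-1}\le\bar q_3$, because $c_3'$ is infinite at both ends. By (3.2), they satisfy $\varepsilon[L_3(\bar q_3)-L_3(l)]=1$. Hence
$$\alpha_3\sim\frac{p}{1-p}\cdot\frac{\lambda^2\varepsilon^2}{4}.$$

Now consider the rule that requires the consent of $m_1$ and $m_2$ and ignores $m_3$. By Theorem 2, applied to those two members, its error is at most a constant times $\varepsilon^2$. The constant does not depend on $\lambda$. For large $\lambda$ and small $\varepsilon$, this rule enacts fewer bad policies than the $m_3$-dictatorship.

## References

Akkar, D. C. (2025). "Optimally Dictatorial Committees." arXiv:2507.21699.

Alonso, R. and O. Câmara (2016). "Persuading Voters." *American Economic Review* 106.

Ambrosetti, A. and P. Rabinowitz (1973). "Dual Variational Methods in Critical Point Theory and Applications." *Journal of Functional Analysis* 14.

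Auer, J. (2026). "Optimal Bandwagons: Consensus Building with Public Pressure." arXiv:2612.24564.

Bag, P. K., P. Levine and C. Spencer (2005). "A Note on: Jury Size and the Free Rider Problem." University of Surrey Discussion Paper 17/05.

Bardhi, A. and Y. Guo (2018). "Modes of Persuasion toward Unanimous Consent." *Theoretical Economics* 13.

Caillaud, B. and J. Tirole (2007). "Consensus Building: How to Persuade a Group." *American Economic Review* 97.

Caplin, A., M. Dean and J. Leahy (2022). "Rationally Inattentive Behavior: Characterizing and Generalizing Shannon Entropy." *Journal of Political Economy* 130.

Diekmann, A. (1985). "Volunteer's Dilemma." *Journal of Conflict Resolution* 29.

Gerardi, D. and L. Yariv (2008). "Information Acquisition in Committees." *Games and Economic Behavior* 62.

Kamenica, E. and M. Gentzkow (2011). "Bayesian Persuasion." *American Economic Review* 101.

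Koriyama, Y. and B. Szentes (2009). "A Resurrection of the Condorcet Jury Theorem." *Theoretical Economics* 4.

Matysková, L. and A. Montes (2023). "Bayesian Persuasion with Costly Information Acquisition." *Journal of Economic Theory* 211.

Monderer, D. and L. Shapley (1996). "Potential Games." *Games and Economic Behavior* 14.

Mukhopadhaya, K. (2003). "Jury Size and the Free Rider Problem." *Journal of Law, Economics, and Organization* 19.

Nash, J. (1951). "Non-Cooperative Games." *Annals of Mathematics* 54.

Persico, N. (2004). "Committee Design with Endogenous Information." *Review of Economic Studies* 71.
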